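# RENORMALIZATION, CURVATURE AND POINTWISE RATES IN SEMIALGEBRAIC DECONVOLUTION

Claude

*Autonomous unpublished manuscript*

We determine, up to logarithmic factors, the minimax risk for estimating a function at a point from a convolution observed in white noise. The function has bounded energy and $m>d/p$ derivatives in $L_p$. The modulus of the transfer function is semialgebraic and may have zeros and singularities. For all $1\le p\le\infty$ we treat every such operator in the plane and every homogeneous one in three dimensions. For $p=2$ and $p=\infty$ we treat every such operator in any dimension. The rate is the least Donoho–Low ratio over a polyhedral set of scaling laws, and these laws involve curvature. As an example we find the rate for dipole inversion in magnetic resonance imaging.

*Key words and phrases.* Deconvolution, minimax risk, renormalization, semialgebraic sets, Nikolskii inequality, white noise model.

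## 1. Introduction

Let $f$ be an unknown real function on $R^d$, and suppose we observe

$$Y(dt)=(Kf)(t)\,dt+\varepsilon W(dt),\qquad t\in R^d. \tag{1}$$

Here $K$ is convolution with a real kernel $k$ and $W(dt)$ is white noise. We wish to estimate $f(0)$, knowing that $f$ has $m$ derivatives in $L_p$. Write $\kappa=|\hat k|$ and $\sigma=m-d/p$.

Donoho and Low (1992) asked what determines the optimal rate in such a problem and how it can be calculated. Suppose that under a dilation of $f$ by $b$, the target, the norm $\|Kf\|_2$ and the smoothness functional are multiplied by $b^{s_0}$, $b^{s_1}$ and $b^{s_2}$. They showed that the minimax risk, if finite, has order $\varepsilon^{2r}$ with

$$r=\frac{s_0-s_2}{s_1-s_2}. \tag{2}$$

They extended this to regular kernels with $\kappa(\lambda)\sim|\lambda|^{-\alpha}$, and proposed it as a heuristic for other problems.

A single dilation does not always suffice. In quantitative susceptibility mapping, a form of magnetic resonance imaging, $d=3$ and $K$ is the dipole operator [Choi et al. (2014)], with

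$$\kappa(\lambda)=\left|\tfrac13-\lambda_3^2/|\lambda|^2\right|. \tag{3}$$

This operator commutes with dilations, so (2) suggests $r=\sigma/(\sigma+3/2)$. We show that for objects supported in a ball the exponent is in fact

$$r=\min\left\{\frac{\sigma}{\sigma+3/2},\ \frac{\sigma+\theta}{\sigma+\theta+2}\right\},\qquad \theta=\left(\frac2p-\frac12\right)_+. \tag{4}$$

The number $\theta$ comes from the curvature of the cone on which $\kappa$ vanishes. If the cone is replaced by a plane, $\theta$ is replaced by $1/p$.

This leads to three questions about a general transfer function given by algebraic formulas:

1. Does a rate exponent exist?
2. What geometric information determines it?
3. Is there an algorithm that finds it?

We answer them for all semialgebraic $\kappa$ in the plane, and for all homogeneous semialgebraic $\kappa$ in three dimensions, for every $p$. We also answer them in every dimension when $p=2$ or $\infty$, or when $\kappa$ is built from affine functions.

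Theorem 1 shows that, up to logarithms, there is a least favorable object whose spectrum lies in one simple region of frequency space and its reflection. Four features of this region matter: its radius, the size of $\kappa$ on it, its volume, and the volume of its convex hull. Theorem 2 shows that the ways in which these four quantities can scale form a finite union of rational polyhedral cones. The rate is obtained by minimizing (2) over this set. Section 4 gives examples, Section 5 describes kernels attaining the rates, and Section 6 contains the proofs.

Much of the minimax theory of deconvolution assumes that $\kappa$ decays regularly [Fan (1991)], or is comparable to a product of such functions of the coordinates [Comte and Lacour (2013)]. Zeros and near-zeros have been studied, mainly in one dimension, by Johnstone and Raimondo (2004), Hall and Meister (2007) and Belomestny and Goldenshluger (2021). Recent work treats other degeneracies, such as singular domains [Bertin and Klutchnikoff (2026)] and the Darcy problem [Liu, Chang and Hu (2026)]. We know of no earlier determination of pointwise rates over $L_p$ smoothness classes for general algebraic transfer functions.

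Several of our tools are borrowed. Bounds for band-limited functions through the convex hull of the spectrum appear in Nessel and Wilmes (1978). Knapp's wave packets and the critical exponent 4 belong to Fourier restriction theory; see Stein (1993) and Agranovsky and Narayanan (2004). Our subdivision of semialgebraic sets follows an idea of Yomdin (1987), and our cones are logarithmic limit sets in the sense of Alessandrini (2013). Resolution of singularities was brought into parametric statistics by Watanabe (2009).

The results have limitations. They concern $f(0)$ in the white noise model, and we do not identify the power of the logarithm. We have not solved the problem for arbitrary semialgebraic $\kappa$ when $d\ge3$ and $p\ne2,\infty$.

## 2. The optimization problem

A set is *semialgebraic* if it is a finite Boolean combination of polynomial inequalities. It has *complexity* at most $D$ if $D$ inequalities of degree at most $D$ suffice. These terms apply to a function through its graph. Throughout, $\kappa:R^d\to[0,\infty)$ is even and semialgebraic.

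Let $1\le p\le\infty$ and $m>d/p$, let $p'$ be the conjugate exponent, and let $\theta$ be as in (4). Let $X$ be any normed space with continuous embeddings $B^m_{p,1}\subset X\subset B^m_{p,\infty}$. This includes the Sobolev, Hölder and Besov spaces. Our class is

$$\mathscr F=\{f:\ \|f\|_X\le1,\ \|f\|_2\le1,\ Kf\in L_2\},$$

and $R^*(\varepsilon)$ is the minimax mean squared error for $f(0)$ over $\mathscr F$. For $p\le2$ the energy bound follows, up to a constant, from the smoothness bound.

We take $0<\varepsilon<1/3$ and use the unitary Fourier transform with $2\pi$ in the exponent. We write $A\lesssim B$ for $A\le CB$, and $A\lessapprox B$ for $A\le C\log^C(1/\varepsilon)B$. The constants may depend on $\kappa$ and $X$, but not on $\varepsilon$.

By Donoho (1994), $R^*(\varepsilon)\asymp\omega(\varepsilon)^2$, where

$$\omega(\varepsilon)=\sup\{f(0):\ f\in\mathscr F,\ \|Kf\|_2\le\varepsilon\}. \tag{5}$$

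We evaluate (5) in four cases.

- **(A)** $p=2$ or $p=\infty$.
- **(B)** $\kappa$ is *polyhedral*: it is comparable to an expression built from absolute values of nonzero affine functions by sums, products and rational powers.
- **(C)** $d=2$.
- **(D)** $d=3$, and $\kappa(z\lambda)\lesssim\kappa(\lambda)$ for all $\lambda$ and all $z\in[1/2,2]$.

Cases (A) and (B) allow any $d$ and are comparatively elementary. Cases (C) and (D) are the main ones. Every homogeneous $\kappa$ on $R^3$ satisfies (D).

## 3. Renormalization along cells

We first describe the regions of frequency space that carry least favorable objects. Let $S=(-2,2)^2$.

**DEFINITION 1.** An *arc* is a set

$$\Gamma=\{(\xi,\zeta):\ \xi\in I,\ c(\xi)<\zeta<c(\xi)+\delta\},$$

where $I$ is an open interval of length $\ell$ and $c$ is a $C^2$ semialgebraic function, together with a number $\gamma\ge\delta/\ell^2$ such that $|c''|\le2\gamma$. We require that either $\gamma=\delta/\ell^2$ (the arc is *flat*) or $|c''|\ge\gamma$ on $I$ (the arc is *curved*).

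An arc has area $\ell\delta$. It lies in a parallelogram of area $\lesssim\gamma\ell^3$, and its convex hull has area $\asymp\gamma\ell^3$.

**DEFINITION 2.** In each case, a *cell* is a set of the kind listed in Table 1, with *volume* $V$ and *span* $U\ge V$ as given there. In case (D) we also allow signed permutations of the coordinates. The functions $c$ and $c_i$ are semialgebraic of complexity at most $D$, a sufficiently large constant computable from $d$ and the complexity of $\kappa$.

TABLE 1. *Cells, volumes and spans*

| Case | Cell | $V$ | $U$ |
|---|---|---|---|
| (A) | box $\{0<\lambda_i-c_i(\lambda_1,\dots,\lambda_{i-1})<\delta_i,\ i\le d\}$ | $\prod\delta_i$ | $V$ |
| (B) | open simplex | its volume | $V$ |
| (C) | arc | $\ell\delta$ | $\gamma\ell^3$ |
| (D) | $\{z(\xi,\zeta,1):(\xi,\zeta)\in\Gamma,\ b<z<2b\}$, with $\Gamma\subset S$ an arc | $b^3\ell\delta$ | $b^3\gamma\ell^3$ |

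For a cell $\Gamma$ put $\Lambda(\Gamma)=1+\sup_\Gamma|\lambda|$, $\kappa(\Gamma)=\sup_\Gamma\kappa$, and

$$N_p(\Gamma)=U^{1/p}(V/U)^{\theta}. \tag{6}$$

The span drops out when $p=2$ or $\infty$. We always have $U\lesssim\Lambda(\Gamma)^d$, and hence $N_p(\Gamma)\lesssim\Lambda(\Gamma)^{d/p}$. For $p\le2$ it is useful to write

$$N_p(\Gamma)=V^{1-1/p}\left(V^{3/2}U^{-1/2}\right)^{2/p-1}. \tag{7}$$

**THEOREM 1.** *In each of the cases (A)–(D), let*

$$\Omega(\varepsilon)=\sup_{\text{cells }\Gamma}\ \min\left\{\frac{\varepsilon V^{1/2}}{\kappa(\Gamma)+\varepsilon},\ \frac{N_p(\Gamma)}{\Lambda(\Gamma)^m}\right\}. \tag{8}$$

*Then $\Omega(\varepsilon)^2\lessapprox R^*(\varepsilon)\lessapprox\Omega(\varepsilon)^2$.*

Cells are described by finitely many real parameters, so (8) is a finite-dimensional problem. Consider a family of cells along which, as $b\to\infty$,

$$\Lambda(\Gamma)\lesssim b^{\rho},\qquad\kappa(\Gamma)\lesssim b^{-a},\qquad V\asymp b^v,\qquad U\asymp b^u.$$

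We call $x=(\rho,a,v,u)$ a *scaling law*. Its renormalization exponents are

$$s_0=0,\qquad s_1(x)=-a-\frac v2,\qquad s_2(x)=\max\left\{m\rho-\frac up+\theta(u-v),\ -\frac v2\right\}. \tag{9}$$

The two entries of $s_2$ correspond to the smoothness bound and the energy bound.

**THEOREM 2.** *In each of the cases (A)–(D) there is a finite union $\mathscr C\subset R^4$ of rational polyhedral cones, not depending on $m$, $p$ or $X$, such that*

$$\varepsilon^{2r}\lessapprox R^*(\varepsilon)\lessapprox\varepsilon^{2r},\qquad r=\min_{x\in\mathscr C:\ s_1(x)<0}\ \frac{s_0-s_2(x)}{s_1(x)-s_2(x)}. \tag{10}$$

*An empty minimum is 1. If $m$ and $1/p$ are rational, so is $r$. If also $\kappa$ is defined by polynomials with algebraic coefficients, an algorithm computes $r$.*

Ordinary dilation with $\kappa=|\lambda|^{-\alpha}$ is the single law $x=(1,\alpha,d,d)$. It gives the Donoho–Low exponents $s_1=-\alpha-d/2$ and $s_2=m-d/p$. Laws with $v<d\rho$ describe thin sets of frequencies, and laws with $u>v$ describe curved ones.

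## 4. Applications

**4.1. Regular kernels.** Suppose $\kappa$ is polyhedral, $\kappa(\lambda)\gtrsim(1+|\lambda|)^{-\alpha}$ with $\alpha\ge0$, and the reverse inequality holds at high frequencies in some open cone. Every cell has $V\lesssim\Lambda^d$ and $\kappa(\Gamma)\gtrsim\Lambda^{-\alpha}$, and dilates of one simplex attain both bounds. Hence $r=\sigma/(\sigma+\alpha+d/2)$, in agreement with (2). This covers Riesz kernels and product kernels $\prod(1+|\lambda_i|^\nu)^{-1}$ with rational exponents.

**4.2. A ring of zeros.** The following lemma evaluates (6) near a simple curve.

**LEMMA 1.** *Fix a nondegenerate conic meeting $S$, and let $0<\delta\le1$. Every arc in $S$ within distance $\delta$ of the conic has $V\lesssim\delta$ and $N_p\lesssim\delta^\theta$. One such arc attains both bounds up to constants. For a line the same holds with $1/p$ in place of $\theta$.*

PROOF. The bound on $V$ is clear. For the conic and $p\ge2$, use $U\lesssim1$ and $\theta\le1/p$ in (6). For $p<2$, the arc contains a parallelogram of area $\asymp V^{3/2}U^{-1/2}$, constructed in Lemma 2 below. A convex set within $\delta$ of a compact curve of nonzero curvature has area $\lesssim\delta^{3/2}$, so (7) gives the bound. For the line, $N_p\le U^{1/p}\lesssim\delta^{1/p}$. In both cases an arc of fixed length and thickness $\asymp\delta$ along the curve attains the bounds. $\square$

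Take $d=2$ and $\kappa(\lambda)=\big||\lambda|^2-1\big|/(|\lambda|^2+1)$. Cells with $\kappa(\Gamma)>1/2$ give the exponent $\sigma/(\sigma+1)$. Cells with $\kappa(\Gamma)=\delta\le1/2$ lie within $O(\delta)$ of the unit circle. By Lemma 1 they contribute $\sup_\delta\min\{\varepsilon\delta^{-1/2},\delta^{1/2},\delta^\theta\}$ to (8). Therefore

$$r=\min\left\{\frac{\sigma}{\sigma+1},\ \max\left(1-\frac p4,\ \frac12\right)\right\}.$$

A single ring of zeros caps the rate, however smooth the object may be.

**4.3. Bounded domains and dipole inversion.** Let $R_0^*(\varepsilon)$ be the minimax risk over those $f\in\mathscr F$ that vanish outside the unit ball. The data are still (1).

**THEOREM 3.** *Let $P\ne0$ be a homogeneous polynomial of degree $q$, let $\alpha\ge0$ be rational, and let $\kappa=|P(\lambda)||\lambda|^{-q}(1+|\lambda|)^{-\alpha}$. Suppose $d\in\{2,3\}$ or $p\in\{2,\infty\}$. Then (10) holds for $R_0^*$, with the cones belonging to*

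$$\tilde\kappa(\lambda)=(1+|\lambda|)^{-q-\alpha}\sum_\beta|\partial^\beta P(\lambda)|.$$

*For the dipole operator (3) the exponent is (4). For $\kappa=|\lambda_3|/|\lambda|$ on $R^3$ it is (4) with $1/p$ in place of $\theta$.*

Thus the dilation formula gives the correct exponent for the dipole operator exactly when $\sigma\le3\theta$. For $p\ge4$, and in particular for Hölder classes, it never does.

The two operators in the theorem have the same dilation exponent. For both, the set $\{|\lambda|\le\Lambda,\ \kappa\le\delta\}$ has volume $\asymp\Lambda^3\delta$ when $\delta\le1$. Yet their rates differ whenever $p\ne2,\infty$ and $\sigma>3\min(\theta,1/p)$. No formula based only on dilations and on the orders of these volumes can give the rate.

**4.4. The cost of computing the rate.** When $d$ is part of the input and $\kappa$ is given by a formula, computing $r$ is NP-hard, already for $p=\infty$. Given integers $a_1,\dots,a_d$, put

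$$P=\Big(\sum a_i\lambda_i\Big)^4+\sum(\lambda_i^2-\lambda_1^2)^2,\qquad \kappa=\left(\frac{P}{(1+|\lambda|)^4}+\frac1{1+|\lambda|}\right)^d.$$

If no choice of signs gives $\sum\pm a_i=0$, then $\kappa\asymp1$ and $r=m/(m+d/2)$. Otherwise $P$ vanishes on a ray. Unit cubes along this ray have $\kappa(\Gamma)\lesssim\Lambda^{-d}$, so $r\le m/(m+d)$. The rate therefore decides the partition problem.

## 5. Kernels

The upper bound in Theorem 1 is constructive. Write $\kappa_\varepsilon=\kappa+\varepsilon$. In Section 6.5 we build a bounded, compactly supported frequency window $M$ with

$$\sup_{f\in\mathscr F}\Big|f(0)-\int\hat fM\Big|\lessapprox\Omega,\qquad\varepsilon\|M/\kappa_\varepsilon\|_2\lessapprox\Omega. \tag{11}$$

Apply the filter $M\overline{\hat k}/(\kappa^2+\varepsilon^2)$ to the data, evaluate at 0 and take the real part. The standard deviation is $\lesssim\varepsilon\|M/\kappa_\varepsilon\|_2$. The bias exceeds the first quantity in (11) by at most

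$$\|f\|_2\,\|\varepsilon^2M/(\kappa^2+\varepsilon^2)\|_2\lesssim\varepsilon\|M/\kappa_\varepsilon\|_2.$$

So (11) implies $R^*\lessapprox\Omega^2$.

Within each frequency block, the window suppresses the pieces on which inversion is too noisy. In cases (C) and (D), the way it does so depends on $p$. For $2\le p<4$ it deletes them. For $4\le p<\infty$ it deletes regions comparable to their convex hulls. For $p<2$ it moves their weight to nearby frequencies that are well observed.

## 6. Proofs

Since $\kappa$ is bounded on some ball, $\omega\gtrsim\varepsilon$ and $\Omega\gtrsim\varepsilon$. Terms $\lessapprox\varepsilon$ can therefore be neglected. Put $\Lambda_*=\varepsilon^{-1/\sigma}$ and $\tau=\varepsilon^2\Lambda_*^{-d}$.

We use quantifier elimination and cylindrical decomposition, with their computable complexity bounds [Basu, Pollack and Roy (2006)]. We also use van der Corput's lemma [Stein (1993), Chapter VIII]. It states that on any interval, $|\int e^{i\psi}|\lesssim\mu^{-1/2}$ if $|\psi''|\ge\mu$, and $|\int e^{i\psi}|\lesssim\mu^{-1}$ if $\psi'$ is monotone and $|\psi'|\ge\mu$.

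### 6.1. Three Fourier estimates

*Polytopes.* If $\Delta$ is an affine image of a fixed convex polytope, then

$$\|\check 1_\Delta\|_{p'}\lesssim|\Delta|^{1/p},\qquad1\le p<\infty. \tag{12}$$

By scaling it suffices to show that the norm is finite. This is clear for $p=1$. Otherwise, $1_\Delta$ is a smooth bump times finitely many half-space indicators, and these are $L_{p'}$ multipliers by M. Riesz's theorem.

*Lifting.* For $g$ on $R^2$ and a fixed bounded $\phi$ supported in $[1,2]$, put

$$g^\sharp(\lambda)=\phi(\lambda_3)\,g(\lambda_1/\lambda_3,\lambda_2/\lambda_3).$$

We take $\phi=1_{[1,2]}$ unless stated otherwise. The inverse transform of $g^\sharp$ is $\int\phi(z)z^2e^{2\pi it_3z}\check g(zt_1,zt_2)\,dz$. The Hausdorff–Young inequality in $t_3$, followed by Hölder's inequality in $z$, gives

$$\|(g^\sharp)^\vee\|_q\lesssim\|\check g\|_q,\qquad2\le q\le\infty. \tag{13}$$

An affine change of variables in $g$ induces a linear change in $g^\sharp$ with the same determinant. In particular, (12) applies to lifts of triangles.

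*Strips.* Suppose that the $g_i$ are supported in distinct consecutive vertical strips of equal width $w$. Then

$$\Big\|\sum\check g_i\Big\|_q\lesssim\Big(\sum\|\check g_i\|_q^q\Big)^{1/q},\qquad1\le q\le2, \tag{14}$$

and the same holds for the $g_i^\sharp$. To see this, choose smooth cutoffs $\chi_i=\chi((\xi-\xi_i)/w)$ equal to 1 on the strips. For the lifts use $\chi_i^\sharp$, formed with a $\phi\in C_c^\infty(0,\infty)$ equal to 1 on $[1,2]$. These multipliers have bounded overlap and are Fourier transforms of measures of bounded total variation. Hence $(h_i)\mapsto\sum(\chi_i\hat h_i)^\vee$ is bounded from $\ell_1(L_1)$ to $L_1$ and from $\ell_2(L_2)$ to $L_2$. Interpolation gives (14).

### 6.2. The lower bound in Theorem 1

**LEMMA 2.** *Every cell supports a function $h$ with*

$$\int h=1,\qquad\|h\|_2\lesssim V^{-1/2},\qquad\|\check h\|_p\lesssim\log(2U/V)/N_p(\Gamma).$$

PROOF. In case (A) take $h=1_\Gamma/V$. In case (B) take a normalized affine image of a fixed smooth bump.

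Consider an arc with $p\le2$. Divide $I$ into $n=\lceil4(U/V)^{1/2}\rceil$ equal intervals. On each, $c$ differs from its tangent at the midpoint by at most $\delta/64$. So the arc contains $n$ disjoint parallelograms of area $V/(2n)\asymp V^{3/2}U^{-1/2}$. Place in each an affine image of a fixed smooth bump, with integral $1/n$, and let $h$ be their sum. Then $\|h\|_2\lesssim V^{-1/2}$ and $\|\check h\|_1\lesssim n/V$. Hölder's inequality and (7) give $\|\check h\|_p\lesssim1/N_p$.

For an arc with $p>2$, take $h=1_\Gamma/V$. Subtract the tangent line at the midpoint and rescale both coordinates. This affine map has determinant $1/U$ and reduces us to

$$\ell=\gamma=1,\qquad|c'|\le2,\qquad\delta=V/U.$$

We must show that $\|\check h\|_p\lesssim\delta^{-\theta}\log(2/\delta)$. We have $\|\check h\|_2^2=1/\delta$ and $\|\check h\|_\infty\le1$, which settles the flat case $\delta=1$.

In the curved case, integrate along the curves $\zeta=c(\xi)+y$. Van der Corput's lemma gives $|\check h(t)|\lesssim(1+|t|)^{-1/2}$, by the second derivative if $|t_1|\le4|t_2|$ and by the first otherwise. Thus

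$$\|\check h\|_4^4\lesssim\int_{|t|\le1/\delta}(1+|t|)^{-2}\,dt+\delta\|\check h\|_2^2\lesssim\log(2/\delta).$$

Hölder's inequality between the exponents 2, 4 and $\infty$ gives the claim.

In case (D), lift these functions with a smooth $\phi$ supported in $(1,2)$, normalize, and dilate by $b$. For $p>2$ use (13). For $p\le2$, each lifted bump is a linear image of one fixed smooth bump, so the $L_1$ and $L_2$ bounds persist. $\square$

Cells with $V<\varepsilon^2$ or $\Lambda(\Gamma)>\Lambda_*$ contribute $\lesssim\varepsilon$ to (8). For any other cell, $\log(2U/V)\lessapprox1$. The function $f=\operatorname{Re}\check h$ then satisfies $f(0)=1$ and

$$\|\kappa_\varepsilon\hat f\|_2\lesssim(\kappa(\Gamma)+\varepsilon)V^{-1/2},\qquad\|f\|_{B^m_{p,1}}\lesssim\Lambda(\Gamma)^m\|f\|_p\lessapprox\Lambda(\Gamma)^m/N_p(\Gamma).$$

Multiply $f$ by the minimum in (8) and divide by a suitable $C\log^C(1/\varepsilon)$. The result is feasible in (5), because $\|\kappa_\varepsilon\hat f\|_2\le\varepsilon$ implies both $\|Kf\|_2\le\varepsilon$ and $\|f\|_2\le1$. Hence $\Omega\lessapprox\omega$.

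### 6.3. Cutting a set into pieces

A *band* is a set $\{\xi\in I,\ c(\xi)<\zeta<e(\xi)\}$ such that $\{c<\zeta<c+\delta\}$ is an arc, called its *core*, and

$$\delta\le e-c\le2\delta,\qquad|e''|\lesssim\gamma.$$

**LEMMA 3.** *Let $E\subset(-2,2)^d$ be semialgebraic of bounded complexity.*

*(i) If $|E|$ is at least a fixed power of $\varepsilon$, then $E$ contains a box of bounded complexity with $|E|\lessapprox V$.*

*(ii) If $d=2$, then apart from a set of area $\lessapprox\tau$, $E$ is a disjoint union of $\lessapprox1$ bands of bounded complexity, each with $\delta\ge\tau$.*

PROOF. Up to a null set, $E$ is a disjoint union of boundedly many cylinders $\{\lambda'\in E',\ c(\lambda')<\lambda_d<e(\lambda')\}$, with $c$ and $e$ smooth and of bounded complexity.

For (i), take a cylinder of volume $\gtrsim|E|$. Heights $e-c$ below a small multiple of $|E|$ account for at most half of its volume. So for some dyadic $\delta$, the set $E''=\{\delta\le e-c<2\delta\}\subset E'$ satisfies $|E|\lessapprox\delta|E''|$. Apply induction on $d$ to $E''$.

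For (ii), subdivide the base intervals so that the first three derivatives of $c$ and of $e-c$ have constant signs, possibly zero. We use the following fact. If $|y|\le H$ on an interval $J$, and $y''$ and $y'''$ have constant signs, then

$$|y''(\xi)|\le16H/\operatorname{dist}(\xi,\partial J)^2. \tag{15}$$

Indeed, $|y''|\ge|y''(\xi)|$ on one side of $\xi$, and a second difference on that side is at most $4H$.

Discard the part where $e-c<\tau$. Cut the rest into intervals $J$ on which $\delta\le e-c<2\delta$, with $\delta=2^j\tau$. Discard the points within $\tau$ of $\partial J$, and cut what remains of $J$ into $\lessapprox1$ intervals, each no longer than its distance to $\partial J$. On any subinterval of one of these, of length $\ell$, (15) gives

$$|(e-c)''|\lesssim\delta/\ell^2,\qquad|c''|\lesssim\tau^{-2}.$$

Finally, cut according to the dyadic size of $|c''|$, keeping all values below $\tau/16$ together. This makes $\lessapprox1$ intervals in all.

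Consider a final interval, of length $\ell\le4$. If $|c''|\le2\delta/\ell^2$ throughout, the core is flat; this includes the case $|c''|<\tau/16$. Otherwise $\gamma\le|c''|\le2\gamma$ for some $\gamma>\delta/\ell^2$, and the core is curved. In both cases $|e''|\lesssim\gamma$. $\square$

### 6.4. The extension lemma

This is the main step.

**LEMMA 4.** *Let $1\le p<\infty$. Let $A\subset S$ be a disjoint union of $L\lessapprox1$ bands of bounded complexity, whose cores have $\delta\ge\tau$ and $N_p\le N$. Then there is a compactly supported $g$ such that*

$$g=1\ \text{a.e. on }A,\qquad|g|\lessapprox1,\qquad\|\check g\|_{p'}+\|(g^\sharp)^\vee\|_{p'}\lessapprox N.$$

PROOF. *The case $p\ge4$.* Enclose each band in a parallelogram of area $\lesssim U\le N^p$, and let $g$ be the indicator of their union. The $4L$ lines carrying the sides cut this union into convex polygons. These can be divided into $O(L^3)$ triangles, each contained in one parallelogram. Apply (12) to the triangles and their lifts.

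*The case $2\le p<4$.* Take $g=1_A$. It suffices to treat one band. Let $P_j$ be the region between the piecewise linear interpolants of $c$ and $e$ on $j$ equal subintervals of $I$, and put $n=\lceil(U/V)^{1/2}\rceil$. The indicator of the band is the $L_2$ sum

$$1_{P_n}+\sum_{j=n,2n,4n,\dots}(1_{P_{2j}}-1_{P_j}).$$

The first term consists of two triangles in each of $n$ strips, each of area $\lesssim V/n\lesssim Un^{-3}$. The term with index $j$ is a signed sum of at most two triangles in each of $j$ strips, each of area $\lesssim\gamma(\ell/j)^3=Uj^{-3}$. By (12) and (14), the total $L_{p'}$ norm of the inverse transforms is

$$\lesssim\sum_{j=n,2n,\dots}j^{1/p'}(Uj^{-3})^{1/p}=U^{1/p}\sum_{j=n,2n,\dots}j^{1-4/p}\lesssim U^{1/p}n^{1-4/p}\asymp N_p.$$

The same calculation applies to the lifts.

*The case $p<2$.* We move each point of $A$ vertically until it leaves $A$. Let $i_*$ be the least integer with $2^{i_*}\tau\ge4$, and let

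$$H=\{j2^i\tau:\ 1\le j\le L+1,\ 0\le i\le i_*\}.$$

This set has $\lessapprox1$ elements. For $\lambda=(\xi,\zeta)\in A$, let $h(\lambda)$ be the least $h\in H$ such that $\lambda+(0,h)\notin A$. It exists because $A\subset S$.

We claim that one of the $L$ bands satisfies

$$\xi\in I,\qquad h(\lambda)\le4(L+1)\delta,\qquad|\zeta-c(\xi)|\le6(L+1)\delta. \tag{16}$$

If $h(\lambda)\le(L+1)\tau$, the band containing $\lambda$ does. Otherwise choose $i$ with

$$(L+1)2^i\tau<h(\lambda)\le(L+1)2^{i+1}\tau.$$

The $L+1$ points $\lambda+(0,j2^i\tau)$ all belong to $A$, so two of them belong to the same band. That band has $2\delta\ge2^i\tau$ and comes within vertical distance $h(\lambda)$ of $\lambda$. This proves (16).

Partition $A$ into $\lessapprox1$ sets $B$ according to the value $h$ of $h(\lambda)$ and the first band satisfying (16). Put

$$g=\sum_Bg_B,\qquad g_B=1_B-1_{B+(0,h)}.$$

Each translate $B+(0,h)$ misses $A$, so $g=1$ on $A$. Clearly $|g|\lessapprox1$.

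Fix $B$ and its band. By (16), $\|g_B\|_2^2\lessapprox V$. Also,

$$\check g_B(t)=(1-e^{2\pi it_2h})\check1_B(t),$$

and the first factor is $\lessapprox(|t_2|\delta)^{1/2}$ in absolute value.

The set $B$ is a Boolean combination of $\lessapprox1$ sets of bounded complexity. Each curve $\zeta=c(\xi)+y$ therefore meets it in $\lessapprox1$ intervals, and by (16) only values $|y|\lessapprox\delta$ occur. If the core is curved, van der Corput's lemma on these intervals gives $|\check1_B(t)|\lessapprox\delta(|t_2|\gamma)^{-1/2}$. Hence

$$\|\check g_B\|_\infty\lessapprox\delta^{3/2}\gamma^{-1/2}=V^{3/2}U^{-1/2}.$$

If the core is flat, then $U=V$, and the same bound follows from $|B|\lessapprox V$. By Hölder's inequality and (7),

$$\|\check g_B\|_{p'}\le\|g_B\|_2^{2/p'}\|\check g_B\|_\infty^{1-2/p'}\lessapprox N.$$

Sum over $B$, and use (13) for the lift. $\square$

### 6.5. The upper bound in Theorem 1

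We construct $M$ satisfying (11).

*Blocks.* In cases (A)–(C), take a Littlewood–Paley partition of unity $(\varphi_Q)$, with $\varphi_Q$ supported in the block $Q=(-2b,2b)^d$, $b=1,2,4,\dots$. In case (D), the blocks are the sets

$$Q=\{z(\xi,\zeta,1):\ (\xi,\zeta)\in S,\ b<z<2b\},\qquad b\in(3/2)^{\mathbb Z},$$

and their images under signed permutations. They cover $R^3\setminus\{0\}$. We take a subordinate partition of unity consisting of dilates of finitely many smooth functions.

For $f\in\mathscr F$ put $\hat f_Q=\varphi_Q\hat f$. The embedding in $B^m_{p,\infty}$ gives

$$\|f_Q\|_p\lesssim(1+b)^{-m}. \tag{17}$$

Keep only the $\lessapprox1$ blocks with $\varepsilon\le b\le\Lambda_*$. The other blocks contribute $\lesssim\varepsilon$ to $f(0)=\sum f_Q(0)$. For large $b$ this follows from Bernstein's inequality, which gives $|f_Q(0)|\lesssim b^{-\sigma}$. For small $b$ it follows from $\|f\|_2\le1$ and the Cauchy–Schwarz inequality.

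*Pieces.* We divide a block $Q$ into a remainder and $\lessapprox1$ pieces. On each piece $\kappa_\varepsilon$ varies by a bounded factor, and each piece contains a cell whose volume is comparable to its own up to logarithms. The remainder consists of a set of volume $\lessapprox\varepsilon^2$ and a set on which $\kappa_\varepsilon\gtrsim\Lambda_*^{d/2}$. There are only $\lessapprox1$ dyadic levels of $\kappa_\varepsilon$ below this value. The pieces are obtained as follows.

- In case (A), they are the dyadic level sets of $\kappa_\varepsilon$ with volume at least $\varepsilon^2$. Lemma 3(i), after rescaling, supplies the cells.
- In case (B), discard the set where one of the affine functions is smaller in absolute value than a sufficiently high power of $\varepsilon$. Cut the rest according to their signs and dyadic sizes, and triangulate the resulting polytopes.
- In case (C), apply Lemma 3(ii) to the dyadic level sets of $\kappa_\varepsilon(b\xi,b\zeta)$ in $S$. The pieces are the dilated bands, and the cells are their cores.
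- In case (D), do the same with $\kappa_\varepsilon(b\xi,b\zeta,b)$, and take the parts of $Q$ lying over the bands. By assumption (D), $\kappa_\varepsilon$ varies by a bounded factor along the rays in $Q$.

Call a piece *visible* if its cell satisfies $\varepsilon V^{1/2}/(\kappa(\Gamma)+\varepsilon)\le\Omega$, and *hidden* otherwise. Let $A_Q$ be the union of the hidden pieces. Since $\kappa_\varepsilon\ge\varepsilon$ and $|Q|\lesssim\Lambda_*^d$, the remainder contributes $\lessapprox\varepsilon$ to the norm below. Thus

$$\varepsilon\|1/\kappa_\varepsilon\|_{L_2(Q\setminus A_Q)}\lessapprox\Omega. \tag{18}$$

By the definition (8) of $\Omega$, the cell of every hidden piece satisfies

$$N_p(\Gamma)\lesssim(1+b)^m\Omega. \tag{19}$$

*The window.* We claim that there is a function $G_Q$ with

$$G_Q=1\ \text{a.e. on }A_Q,\qquad|G_Q|\lessapprox1,\qquad\sup_{f\in\mathscr F}\Big|\int\hat f_QG_Q\Big|\lessapprox\Omega. \tag{20}$$

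If no piece is hidden, take $G_Q=0$. If $p=\infty$ and some piece is hidden, take $G_Q=1$. Since $N_\infty=1$, (17) and (19) give (20).

For $p<\infty$, by Parseval's identity and (17) it suffices to have $\|\check G_Q\|_{p'}\lessapprox(1+b)^m\Omega$. In cases (A) and (B), take $G_Q=1_{A_Q}$, and combine (19) with Plancherel's theorem or (12), respectively. In cases (C) and (D), take $G_Q=g(\cdot/b)$ or $g^\sharp(\cdot/b)$, with $g$ from Lemma 4. Dilation multiplies both $N_p$ and the $L_{p'}$ norm by $b^{d/p}$, so (19) again gives the bound.

Now put $M=\sum_Q\varphi_Q(1-G_Q)$. The first inequality in (11) follows from (20). The second follows from (18), because $1-G_Q$ vanishes on $A_Q$ and is $\lessapprox1$ in absolute value. This completes the proof of Theorem 1. $\square$

### 6.6. Proof of Theorem 2

Let $\Sigma$ be the set of $(\Lambda,T,V,U)\in(0,\infty)^4$ for which some cell of volume $V$ and span $U$ has $\Lambda(\Gamma)\le\Lambda$ and $\kappa(\Gamma)\le1/T$. Cells are parametrized by finitely many coefficients, and all the conditions on them are first order. By quantifier elimination, $\Sigma$ is semialgebraic.

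We show that its coordinatewise logarithm $\log\Sigma$ is within bounded Hausdorff distance of a finite union $\mathscr C$ of rational polyhedral cones. Write the four coordinates as $y_i/(1-y_i)$, with $0<y_i<1$. Then $\Sigma$ is described by the signs of finitely many nonzero polynomials in $y$, among which we include $y_i$ and $1-y_i$.

By Hironaka (1964), there is a proper surjective analytic map from a manifold onto $R^4$ under which these polynomials become, locally and simultaneously, monomials times nonvanishing functions. Cover the preimage of $[0,1]^4$ by finitely many coordinate cubes $\{|z_j|<1\}$ on which the nonvanishing factors are bounded above and below. In each cube, the preimage of $\Sigma$ is a union of sets obtained by prescribing whether each $z_j$ is positive, negative or zero. On such a set the logarithm of the corresponding point of $\Sigma$ is

$$\sum_{j:\,z_j\ne0}\nu_j\log(1/|z_j|)+O(1),\qquad\nu_j\in\mathbb Z^4.$$

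The cones generated by these families $(\nu_j)$ form $\mathscr C$.

Up to a factor 2, (8) equals

$$\sup_\Sigma\ \min\left\{\varepsilon TV^{1/2},\ V^{1/2},\ \Lambda^{-m}U^{1/p}(V/U)^\theta\right\}. \tag{21}$$

The functions $s_1$ and $s_2$ are Lipschitz and positively homogeneous. Taking logarithms in (21) therefore gives $\Omega\asymp\varepsilon^r$, with

$$r=\inf_{x\in\mathscr C}\max\{1+s_1(x),\ s_2(x)\}. \tag{22}$$

On $\mathscr C$ we have $\rho\ge0$ and $v\le u\le d\rho$, so $s_2\ge0$. Thus (22) is the least value of finitely many linear programs that are bounded below. It is attained, and it is rational when $m$ and $1/p$ are.

Along the ray through $x$, the minimum in (22) is 1 if $s_1(x)\ge0$, and is $s_2/(s_2-s_1)$ otherwise. With Theorem 1, this proves (10).

Finally, for rational $m$ and $1/p$, (21) is a semialgebraic function of $\varepsilon$. When the coefficients are algebraic, quantifier elimination computes its graph. The leading exponent of its Puiseux expansion at 0 is $r$. $\square$

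### 6.7. Proof of Theorem 3

We use two results from Hörmander (1983), Sections 10.1 and 10.3. Put $w=(1+|\lambda|)^{-q-\alpha}$, so that $\tilde\kappa=w\sum|\partial^\beta P|$. First,

$$\|\tilde\kappa\hat f\|_2\lesssim\|wP\hat f\|_2$$

for $f$ supported in a fixed ball. Second, multiplication of $f$ by a fixed $\chi\in C_c^\infty$ is bounded in the norm $\|\tilde\kappa\hat f\|_2$.

We have $w|P|\lesssim\kappa\lesssim\tilde\kappa$. By the first result, every function feasible for the supported problem is, after division by a constant, feasible for (5) with $\tilde\kappa$. Conversely, take a function feasible for (5) with $\tilde\kappa$ and $X=B^m_{p,1}$. Multiply it by a cutoff supported in the unit ball with $\chi(0)=1$. By the second result, a constant multiple of the product is feasible for the supported problem.

Each $\partial^\beta P$ is homogeneous, so $\tilde\kappa$ is even and satisfies the ray condition in (D). Theorem 2 therefore applies to $\tilde\kappa$, with an exponent that does not depend on the choice of $X$. This proves the first assertion.

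For both operators in the second assertion, $\tilde\kappa\asymp\kappa+(1+|\lambda|)^{-1}$. Cells with $b<1$ contribute $\lesssim\varepsilon$ to (8). A cell with $b\ge1$ and $\tilde\kappa(\Gamma)=\delta$ has $1/b\lesssim\delta\lesssim1$. When $\delta$ is small, its arc lies within $O(\delta)$ of the zero set of $\kappa$ in the corresponding plane section. For the dipole operator that set is a circle or a hyperbola. Lemma 1 gives

$$\Omega\asymp\sup_{b\ge1,\ 1/b\le\delta\le1}\min\left\{\varepsilon b^{3/2}\delta^{-1/2},\ b^{-\sigma}\delta^\theta\right\}.$$

The energy term $V^{1/2}\asymp b^{3/2}\delta^{1/2}$ is at least of order 1 and has been omitted.

In logarithmic coordinates, the range of $(b,\delta)$ is a cone with two edges. On the edge $\delta=1$ we have $(s_1,s_2)=(-3/2,\sigma)$. On the edge $\delta=1/b$ we have $(s_1,s_2)=(-2,\sigma+\theta)$. A ratio of positive linear functions on this cone is minimized on an edge, which gives (4).

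For $\kappa=|\lambda_3|/|\lambda|$ the nonempty zero sets are lines, and Lemma 1 replaces $\theta$ by $1/p$. $\square$
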